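# Toeplitz and other linear covariance models are Gaussian sequence models, up to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent $p$-dimensional Gaussian vectors whose covariance matrix is well conditioned and lies in a known affine space. We attach one number $v$ to this space. When $n$ exceeds $v$ by an arbitrarily small power of $np$, the sample can be simulated from a direct observation of the covariance matrix in white noise. With polylogarithmically many vectors, the reverse simulation is also possible. Both simulations are explicit, have polynomially small error in total variation, and lose a vanishing fraction of the sample near the identity matrix. For every structure, the first simulation is impossible when $n$ is below a constant times $v$. For Toeplitz matrices both directions hold for all $n\ge1$ and up to $(np)^{1-\gamma}$ lags, without smoothness or sparsity. Rates for Gaussian means therefore transfer to autocovariances, and so do sharp constants when correlations are weak.

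## 1 Introduction

To check the residuals of a fitted model, one inspects many small empirical covariances. It is tempting to read them as independent Gaussian measurements of the true ones. If this reading were justified, the whole theory of detection, selection and estimation of Gaussian means would apply to covariances.

Bettache, Butucea and Sorba [3] draw this analogy for sparse Toeplitz matrices. They prove upper bounds for testing and lag selection that improve as the dimension grows, and set out to quantify the benefit of the structure. The analogy is not literally true. Empirical covariances are dependent quadratic forms, and their variances involve the unknown matrix. We ask when a random transformation of the data can make it true, for all decision problems at once.

Let $X_1,\dots,X_n$ be independent with law $\mathcal N_p(0,\Sigma)$, and put $N=np$. We assume that $\Sigma\in\Sigma_0+\mathcal L$, where $\Sigma_0$ is a known symmetric matrix and $\mathcal L$ is a known linear space of symmetric matrices. This is the linear covariance model of Anderson [1]. It covers Toeplitz, nearly Toeplitz, banded and unstructured matrices.

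**Contributions.** We define an index $v(\mathcal L)$ and show that it is the critical sample size for simulating the sample from $\Sigma$ plus white noise, up to a factor $N^\gamma$ with $\gamma>0$ arbitrary. Theorem 2.1 constructs Markov kernels in both directions above this size. Theorem 2.2 is a converse that holds for every $\mathcal L$. We assume no commutativity, invariance or closure under products.

For Toeplitz matrices with autocovariances $\sigma_j$, Theorem 3.1 gives the sequence model $y_j=\sigma_j+\xi_j/\sqrt{n(p-j)}$, even from a single trajectory. Corollary 3.2 illustrates the result with sharp thresholds for the problems of [3].

The main tool is a procedure that turns noisy copies of a high-dimensional vector into a polynomial of that vector plus white noise. It tolerates non-Gaussian input, and iterating it drives the noise to a Gaussian law.

**Bibliography.** Golubev, Nussbaum and Zhou [14] prove asymptotic equivalence of a stationary Gaussian series and white noise, for spectral densities of smoothness above $1/2$. Their proof is not constructive. The closest general result is that of Butucea, Meister and Rohde [7]. They obtain equivalence with Gaussian mean models from a central limit theorem in total variation, when the number of parameters grows at a moderate polynomial rate. For the full sample covariance matrix, such a limit theorem needs $n\gg p^3$ [6, 17]. Reductions beyond that range were found for sparse rank-one perturbations by Brennan and Bresler [4] and by Bresler and Harbuzova [5]. Sharp tests for smooth Toeplitz alternatives are derived directly in [9].

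We allow the two sample sizes to differ, so our conclusion is weaker than asymptotic equivalence. In return it holds for any linear structure and reaches $N^{1-\gamma}$ parameters. Comparisons of different sample sizes appear in [20] and in the bracketing argument of [14].

We borrow the comparison of linear normal experiments [15], Föllmer's drift [13], martingale embeddings [12] and predictable regression weights [10]. Lou, Bresler and Pananjady [19] transform a scalar Gaussian mean nonlinearly by a different method, based on higher-order derivatives.

## 2 Linear functionals observed in white noise

We write $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm. Let $A_1,\dots,A_d$ be a Frobenius-orthonormal basis of $\mathcal L$, and put $A(z)=\sum_jz_jA_j$.

**Definition 1.** The index of $\mathcal L$ is
$$v(\mathcal L)=\Big\|\sum_{j=1}^dA_j^2\Big\|_\infty .$$

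It does not depend on the basis. We compare two experiments on the parameter set
$$\Theta=\{\Sigma\in\Sigma_0+\mathcal L:\ mI_p\preceq\Sigma\preceq MI_p\}.$$
In $\mathcal E_n$ we observe $X_1,\dots,X_n$. In $\mathcal G_\nu$ we observe
$$y_j=\mathrm{Tr}(A_j\Sigma)+\sqrt{2/\nu}\;\xi_j,\qquad j=1,\dots,d,$$
with independent standard normal $\xi_j$. Equivalently, we observe $\Sigma+\sqrt{2/\nu}\,A(\xi)$.

The deficiency of $\mathcal E=(P_\Sigma)$ with respect to $\mathcal E'=(P'_\Sigma)$ is
$$\delta(\mathcal E,\mathcal E')=\inf_{\mathcal K}\sup_{\Sigma\in\Theta}\mathrm{TV}(\mathcal KP_\Sigma,P'_\Sigma),$$
where $\mathcal K$ ranges over Markov kernels.

**Theorem 2.1.** *Let $\gamma\in(0,1)$, $u\ge1$ and $M_0\ge1$. There are $C_0$ and $N_0$, depending only on these three numbers, with the following property. Suppose that $N\ge N_0$, $1/M_0\le m\le M\le M_0$, $N^{-\gamma/7}\le\varepsilon\le1/2$ and*
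$$n\ge N^\gamma\,v(\mathcal L).$$

*(i) We have $\delta\big(\mathcal G_{(1+\varepsilon)n/m^2},\ \mathcal E_n\big)\le N^{-u}$.*

*(ii) If also $\varepsilon n\ge(\log N)^{C_0}$, then $\delta\big(\mathcal E_n,\ \mathcal G_{(1-\varepsilon)n/M^2}\big)\le N^{-u}$.*

*The kernels use a number of arithmetic operations, matrix square roots and Gaussian draws that is polynomial in $N$.*

Take any subset of $\Theta$ and any loss with values in $[0,\ell]$. Composing a procedure with a kernel changes its risk function by at most $\ell N^{-u}$. Minimax and Bayes risks therefore satisfy
$$R\big(\mathcal G_{(1+\varepsilon)n/m^2}\big)-\ell N^{-u}\ \le\ R(\mathcal E_n)\ \le\ R\big(\mathcal G_{(1-\varepsilon)n/M^2}\big)+\ell N^{-u}.\tag{1}$$

The factors $m^{-2}$ and $M^{-2}$ are the extreme ratios of the Fisher informations of $\mathcal E_n$ and $\mathcal G_n$ along $\Sigma=aI_p$. When $m,M\to1$ and $\varepsilon\to0$, both sample sizes in (1) are $(1+o(1))n$.

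The next theorem shows that no smaller index can replace $v(\mathcal L)$.

**Theorem 2.2.** *Let $\Sigma_0=I_p$, $m=1/2$ and $M=3/2$. There is an absolute constant $c>0$ such that, for every $\mathcal L$, every $n\ge1$ and every $0<\nu\le v(\mathcal L)$,*
$$\delta(\mathcal G_\nu,\mathcal E_n)\ge c/\log^3(3p).$$

In particular, the conclusion of Theorem 2.1(i) fails for large $N$ whenever $n\le v(\mathcal L)/6$.

## 3 Testing and lag selection for stationary time series

Let $\Sigma$ now be Toeplitz, with unit diagonal and with $\sigma_j=0$ for $j>S$. The experiment $\mathcal G_\nu$ becomes
$$y_j=\sigma_j+\frac{\xi_j}{\sqrt{\nu(p-j)}},\qquad j=1,\dots,S.$$
Repeated observations are no longer needed.

**Theorem 3.1.** *Let $\gamma,u,M_0,m,M$ be as in Theorem 2.1, and let $\varepsilon=N^{-\gamma/13}$. For $N\ge N_0(\gamma,u,M_0)$, both deficiency bounds of Theorem 2.1 hold for every $n\ge1$ and every $S\le\min(p-1,N^{1-\gamma})$.*

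As in [3], let $\mathcal F(s,S,\sigma)$ be the set of these matrices with exactly $s$ non-zero lags, each satisfying $|\sigma_j|\ge\sigma$. Let $\mathcal F_w$ be its weakly correlated part, defined by $\|\Sigma-I_p\|_\infty\le1/\log N$.

**Corollary 3.2.** *Fix $\gamma,\beta\in(0,1)$ and $r>0$. Let $S\to\infty$ with $S\le\min(p/2,N^{1-\gamma})$, and set*
$$s=\lfloor S^{1-\beta}\rfloor,\qquad \sigma=\sqrt{\frac{2r\log S}{n(p-S)}} .$$
*Each task below is possible uniformly over $\mathcal F_w$ if $r>r^*$, and impossible if $r<r^*$.*

1. *Testing $I_p$ against $\mathcal F_w$ with vanishing risk. Here $r^*=\beta-\frac12$ for $\frac12<\beta\le\frac34$, and $r^*=(1-\sqrt{1-\beta})^2$ for $\beta>\frac34$.*
2. *Selecting the lags with Hamming risk $o(s)$. Here $r^*=\beta$.*
3. *Selecting the lags with Hamming risk $o(1)$. Here $r^*=(1+\sqrt{1-\beta})^2$.*

**Discussion.** a) Table 1 measures the benefit of each structure. Its first two rows follow by summing Gershgorin bounds on $\|A_j\|_\infty^2$. In the last two rows, $\sum_jA_j^2$ is diagonal.

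*Table 1: The index of some covariance structures.*

| Structure | $v(\mathcal L)$ |
|---|---|
| Toeplitz, lags $1,\dots,S$ | at most $2S/(p-S)$ |
| Nearly Toeplitz: each of these diagonals lies in the span of $k$ discrete cosines | at most $4kS/(p-S)$ |
| Free entries on the diagonal and on a graph of maximal degree $D$ | $1+D/2$ |
| All symmetric matrices | $(p+1)/2$ |

b) Unlike the upper bounds of [3], our results need a spectrum bounded away from zero and infinity. The running time has a large exponent, so the kernels are mainly a tool for proofs. We do not know whether the extra condition in Theorem 2.1(ii) can be removed for a general $\mathcal L$.

## 4 Proofs

### 4.1 Lemmas for Theorem 2.1

It suffices to prove the theorem with factors $1\pm C\epsilon$, where $C$ is absolute and $N^{-\gamma/6}\le\epsilon\le1/100$.

Put $L=\log N$ and assume that $N$ is large. We write $a\lesssim b$ if $a\le L^Cb$, with $C$ depending only on $(\gamma,u,M_0)$. A probability or a total variation distance is *negligible* if it is $\lesssim N^{-u-1}$. Every induction that changes such an exponent has bounded depth. Set
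$$\eta=N^{-2\gamma/5},\quad K=\lceil10(u+2)/\gamma\rceil,\quad J=\lceil(u+2)L\rceil,\quad J_*=K(3J)^K,\quad\Delta=1/\lceil N^{2u+3}\rceil .$$
Then
$$\sqrt{v(\mathcal L)/(\epsilon n)}\le N^{-\gamma/60}\eta,\qquad\eta/\epsilon^2\le N^{-\gamma/15}.\tag{2}$$
Also $d\le p\,v(\mathcal L)\le N$. The letters $\xi,\xi'$ denote fresh standard Gaussian vectors. A *contraction* is a matrix of operator norm at most one. We use four standard facts.

**(G1)** If $F$ is a contraction and $y\sim\mathcal N(\theta,I)$, then $Fy+(I-FF^T)^{1/2}\xi\sim\mathcal N(F\theta,I)$. Hence an observation $\mathcal N(\theta,\nu^{-1}I)$, said to have precision $\nu$, can be split into independent observations whose precisions sum to $\nu$. By Jensen's inequality, $\mathbb E\Phi(F\xi)\le\mathbb E\Phi(\xi')$ for convex $\Phi$.

**(G2)** For a seminorm $\mathsf n$ and $q\ge1$, we have $(\mathbb E\,\mathsf n(\xi)^q)^{1/q}\le C\sqrt q\,\mathbb E\,\mathsf n(\xi)$ [18, Chapter 3].

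**(G3)** Let a $d_1\times d_2$ matrix $G$ be linear in a standard Gaussian or Rademacher vector, and put $w=\max(\|\mathbb EG^TG\|_\infty,\|\mathbb EGG^T\|_\infty)$. Then $\mathbb P(\|G\|_\infty\ge t)\le(d_1+d_2)e^{-t^2/(2w)}$ [21, Theorem 4.1.1].

**(G4)** Let $\mathrm{KL}(W)$ be the Kullback–Leibler divergence of the law of $W$ from $\mathcal N(0,I)$. For $|a|\le1$, we have $\mathrm{KL}(aW+\sqrt{1-a^2}\,\xi)\le a^2\,\mathrm{KL}(W)$. This is the decay of entropy along the Ornstein–Uhlenbeck semigroup [2, Chapter 5].

**Definition 2.** A random vector $W$ is *tame* if, for each fixed seminorm $\mathsf n$, we have $\mathsf n(W)\lesssim\mathbb E\,\mathsf n(\xi)$ outside a negligible event. The implied exponents do not depend on $\mathsf n$. The vector is *$\kappa$-normal* if it is tame and its law is at negligible distance from a law with $\mathrm{KL}\le\kappa$.

Both properties survive a negligible change of law. We will start from $\kappa$ of order $N$, where the divergence alone does not control the tails. Tameness supplies that control.

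**Lemma 4.1.** *(a) Let $W_1,\dots,W_k$ be adapted to a filtration, with $k\lesssim1$. Suppose that, outside a negligible event, the law of $W_l$ given the past is $\kappa_l$-normal. If $F_1,\dots,F_k$ are non-random and $\sum_lF_lF_l^T=I$, then $\sum_lF_lW_l$ is $(\sum_l\kappa_l)$-normal.*

*(b) If $W$ is $\kappa$-normal and $|a|\le1$, then $aW+\sqrt{1-a^2}\,\xi$ is $a^2\kappa$-normal.*

*Proof.* Tameness follows from the triangle inequality and (G1), applied to the seminorms $\mathsf n(F_l\,\cdot)$.

For (a), replace each conditional law by its approximant, and by $\mathcal N(0,I)$ on the exceptional event. Average these laws given $W_1,\dots,W_{l-1}$. By convexity, the resulting kernels have divergence at most $\kappa_l$. The joint law they generate is at negligible distance from that of $(W_l)$, and its divergence is at most $\sum_l\kappa_l$ by the chain rule. The map $(w_l)\mapsto\sum_lF_lw_l$ sends the standard Gaussian law to the standard Gaussian law, so data processing concludes.

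Part (b) follows from (G4). ∎

Let $T$ be a multilinear form with slots $0,1,\dots,k$. Slots $1,\dots,k$ take vectors of $\mathbb R^d$, and slot 0 takes vectors of some dimension at most $N$. Write $T(\theta)$ for the vector obtained by putting $\theta$ in slots $1,\dots,k$.

A *pattern* leaves two slots free. It fills each other slot with either $\theta$ or an independent standard Gaussian vector, and it never puts $\theta$ in slot 0. A pattern thus turns $T$ into a random matrix. Let $[T]_\theta$ be the maximum, over all patterns, of the expected operator norm of this matrix. This is a seminorm in $T$.

**Lemma 4.2.** *Let $1\le k\le K$. Suppose we have $(3J)^{k-1}$ independent copies of $Y=\theta+W$, where $W$ is $\kappa$-normal. There are a number $1\le\lambda_k\lesssim1$ and a procedure, neither depending on $\theta$, with the following property. Given $T$ with $[T]_\theta\le1$, the procedure returns*
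$$T(\theta)+\lambda_kW',\qquad\text{where }W'\text{ is }(3J)^{k-1}\kappa\text{-normal.}$$

*Proof.* For $k=1$, $T$ is a contraction. Return $TY+(I-TT^T)^{1/2}\xi$ and apply Lemma 4.1. Here and below, a procedure returns 0 if one of its steps is undefined.

Let $k\ge2$. Let $B$ be the unknown matrix obtained by putting $\theta$ in slots $2,\dots,k$. Then $T(\theta)=B\theta$ and $\|B\|_\infty\le1$.

Let $T'_a$ be $T$ with a vector $a$ in slot 1. Let $T''_b$ be $T$ with a vector $b$ in slot 0, slot 1 becoming the new slot 0. Then $T'_a(\theta)=Ba$ and $T''_b(\theta)=B^Tb$. Bounding a maximum over patterns by a sum gives
$$[T'_\theta]_\theta\le1,\qquad\mathbb E[T'_\xi]_\theta\le C,\qquad\mathbb E[T''_\xi]_\theta\le C.\tag{3}$$

*Queries.* Let $\rho\ge1$, to be chosen below, and put $\bar B=B/(2\rho\lambda_{k-1})$. Call a known vector $a$ *valid* if $[T'_a]_\theta\le\rho$. For valid $a$, the induction hypothesis applied to $T'_a/\rho$ with fresh copies yields $\bar Ba+W'/2$. Adding $\frac{\sqrt3}2\xi$ gives $\bar Ba+V$, where $V$ is $(3J)^{k-2}\kappa$-normal given the past. The exponents in the tameness of $V$ do not depend on $\rho$. In the same way we obtain $\bar B^Tb+V'$ for valid $b$, meaning $[T''_b]_\theta\le\rho$.

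*The recursion.* Start from $b_0=0$ and compute
$$a_l=\bar B^Tb_{l-1}+V'_l+\tfrac{\sqrt3}2\,\theta\,\mathbf 1_{\{l=J\}},\qquad b_l=\bar Ba_l+V_l,\qquad l=1,\dots,J.$$
To produce the term in $\theta$, use a fresh copy of $Y$ in place of $\xi$ in the query for $a_J$.

Apart from that term, each queried vector is a sum of at most $2J$ earlier noises, multiplied by non-random contractions. Suppose that the earlier queries were valid. Tameness, (G1) and (3) then bound the relevant seminorm by $1+2JL^C$ outside a negligible event, with $C$ independent of $\rho$. Choose $\rho=1+2JL^C$. By a union bound, all queries are valid outside a negligible event.

*The output.* Put $\Pi=\bar B\bar B^T\preceq I/4$. Then
$$b_J-b_{J-1}=\tfrac{\sqrt3}2\bar B\theta+(\bar BV'_J+V_J)-(I-\Pi)\sum_{l<J}\Pi^{J-1-l}(\bar BV'_l+V_l).$$
The coefficient matrices $F$ of the $2J$ noises satisfy
$$\sum FF^T=(I+\Pi)+(I-\Pi)^2(I+\Pi)\sum_{i=0}^{J-2}\Pi^{2i}=2I-E,\qquad E=(I-\Pi)\Pi^{2J-2}.$$
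The unknown matrix has cancelled, up to $0\preceq E\preceq16^{1-J}I$.

The noise $V_J$ contains an independent summand $\frac{\sqrt3}2\xi$. Adding an independent $\mathcal N(0,E)$ vector would therefore change the law by at most $C\|E\|_F$, which is negligible. Lemma 4.1(a) now gives
$$b_J-b_{J-1}=\tfrac{\sqrt3}2\bar B\theta+\sqrt2\,W',$$
where $W'$ is normal with parameter $2J(3J)^{k-2}\kappa+\kappa\le(3J)^{k-1}\kappa$. The same count bounds the number of copies used. Multiplying by $4\rho\lambda_{k-1}/\sqrt3$ completes the proof. ∎

**Lemma 4.3.** *Suppose we have $J_*$ independent copies of $\theta+\tau W$, where $\tau\ge1$ is known and $W$ is $\kappa$-normal. For $2\le k\le K$, let $T_k$ be a known form with slots $0,\dots,k$, all with the same slot 0. Assume that $\tau^k[T_k]_\theta\le b$ for a known $b\lesssim N^{-\gamma/15}$. Then we can produce*
$$\sum_{k=2}^KT_k(\theta)+W',\qquad\text{where }W'\text{ is }N^{-\gamma/10}\kappa\text{-normal.}$$

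*Proof.* Since $\tau\ge1$, we have $[\cdot]_{\theta/\tau}\le[\cdot]_\theta$. Apply Lemma 4.2 to $\theta/\tau$ and each $\tau^kT_k/b$, multiply by $b$, and sum. By Lemma 4.1(a), the result is $\sum_kT_k(\theta)+aW''$, where $W''$ is $J_*\kappa$-normal and
$$a^2=b^2\sum_k\lambda_k^2\lesssim N^{-2\gamma/15}.$$
Add $\sqrt{1-a^2}\,\xi$ and apply Lemma 4.1(b). ∎

In the next two lemmas, $A_1,\dots,A_d$ are any orthonormal symmetric matrices of size at most $N$, with index $v\le1$. Let $D(x)$ be the matrix with columns $A_jx$, so that $D(x)z=A(z)x$. For a random matrix $G$, write $\|G\|_{(q)}=(\mathbb E\|G\|_\infty^q)^{1/q}$, where $1\le q\lesssim1$.

**Lemma 4.4.** *Let $x,x'$ be independent centred Gaussian vectors with covariances $\preceq CI$, and let $F$ be a fixed contraction. Then*
$$\|A(\xi)\|_{(q)}\lesssim\sqrt v,\qquad\|D(x)\|_{(q)}\lesssim1,\qquad\|D(x')^TFD(x)\|_{(q)}\lesssim\sqrt v,\tag{4}$$
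$$\|D(x)^TD(x)-\mathbb ED(x)^TD(x)\|_{(q)}\lesssim\sqrt v.\tag{5}$$
*Moreover, the vector $(x^TA_jx-\mathbb Ex^TA_jx)_{j\le d}$ is tame.*

*Proof.* For (4), (G1) lets us take $x$ and $x'$ standard. The first two bounds follow from (G3), because
$$\mathbb ED(x)^TD(x)=I,\qquad\mathbb ED(x)D(x)^T=\mathbb EA(\xi)^2=\sum_jA_j^2 .$$

Given $x$, the matrix $G=D(x')^TFD(x)$ is linear in $x'$. It satisfies
$$\|\mathbb E_{x'}G^TG\|_\infty\le v\|D(x)\|_\infty^2,\qquad\|\mathbb E_{x'}GG^T\|_\infty=\|\Psi(x)\|_\infty^2,$$
where $\Psi(x)z=(A(z)FA_jx)_{j\le d}$. The matrix $\Psi(x)$ is linear in $x$. For a vector $z$ and a family of vectors $y=(y_j)$,
$$\mathbb E|\Psi(x)z|^2=\sum_j\|A(z)FA_j\|_F^2\le v|z|^2,$$
$$\mathbb E|\Psi(x)^Ty|^2=\sum_i\Big|\sum_jA_jF^TA_iy_j\Big|^2\le v\sum_{i,j}|A_iy_j|^2\le v^2|y|^2 .$$
Two applications of (G3) give the third bound.

Now let $x'$ be a copy of $x$, and let $\Phi$ be a symmetric bilinear map. Then $\Phi(x,x)-\Phi(x',x')=\Phi(x+x',x-x')$ has the law of $2\Phi(x,x')$. By Jensen's inequality, the moments of any seminorm of $\Phi(x,x)-\mathbb E\Phi(x,x)$ are at most those of $2\Phi(x,x')$.

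Taking for $\Phi$ the symmetrisation of $D(x')^TD(x)$ proves (5). Taking $\Phi=D(x)^Tx'$ proves tameness, by (G1), (G2), (4) and Markov's inequality. ∎

Define the forms
$$P_k^x(w,z_1,\dots,z_k)=w^TA(z_1)\cdots A(z_k)x,\qquad Q_k^x(z_0,\dots,z_k)=x^TA(z_0)\cdots A(z_k)x .$$

**Lemma 4.5.** *Assume that $v\le\eta^2$ and $\|A(\theta)\|_\infty\le\eta$. Let $x$ be centred Gaussian with $\|\mathrm{Cov}(x)-I\|_\infty\le C\eta$. With probability at least $1-\Delta N^{-u-1}$,*
$$\|D(x)^TD(x)-I\|_\infty\le\epsilon,\qquad[P_k^x]_\theta+[Q_k^x]_\theta\lesssim\eta^{k-1}\quad(2\le k\le K).$$

*Proof.* We bound moments and then use Markov's inequality with $q=CL$. The first claim follows from (2), (5) and $\|\mathbb ED(x)^TD(x)-I\|_\infty\le C\eta$.

Fix a pattern. Each filled $z$-slot contributes a matrix $A(\theta)$ or $A(\xi)$. These matrices are independent of $x$ and have moments $\lesssim\eta$. Condition on them, and let $B_0,B_1,B_2$ be their products over the runs of consecutive filled $z$-slots. There are three cases.

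- For $Q_k^x$, the matrix is $D(B_0^Tx)^TB_1D(B_2x)$, and $k-1$ slots are filled. Use the second bound in (4) twice.
- For $P_k^x$ with $w$ free, the matrix is $B_0D(B_1x)$, and $k-1$ slots are filled. Use the same bound once.
- For $P_k^x$ with $w$ Gaussian, the matrix is $D(B_0^Tw)^TB_1D(B_2x)$, and $k-2$ of the $z$-slots are filled. The third bound in (4) supplies one more factor $\eta$.

In each case the moments are $\lesssim\eta^{k-1}$. Jensen's inequality and a sum over patterns finish the proof. ∎

### 4.2 Proof of Theorem 2.1

**Step 1: localisation.** Both kernels first compute a pilot estimate $\tilde\Sigma\in\Sigma_0+\mathcal L$.

- For (i), split off a fraction $\epsilon$ of the precision, and let $\tilde\Sigma$ be the resulting observation.
- For (ii), project the sample covariance matrix of $\lceil\epsilon n\rceil$ observations orthogonally onto $\Sigma_0+\mathcal L$.

Stacking $n'$ observations into one vector replaces $A_j$ by $I_{n'}\otimes A_j/\sqrt{n'}$, and so divides the index by $n'$. Outside a negligible event,
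$$\|\tilde\Sigma-\Sigma\|_\infty\lesssim\sqrt{v(\mathcal L)/(\epsilon n)}.$$
For (i) this follows from (G3). For (ii) it follows from the tameness in Lemma 4.4, with the seminorm $\|A(\cdot)\|_\infty$. We condition on such a pilot. The remaining data are independent of it.

The map $A\mapsto\tilde\Sigma^{-1/2}A\tilde\Sigma^{-1/2}$ sends $\mathcal L$ onto a space $\tilde{\mathcal L}$. For the Frobenius norm, it has norm at most $(1+\epsilon)/m$, and its inverse has norm at most $(1+\epsilon)M$. Since $v(\mathcal L)=\max_{|z|=1}\mathbb E|A(\xi)z|^2$, (G1) gives $v(\tilde{\mathcal L})\le Cv(\mathcal L)$.

Let $h\in\mathbb R^d$ be the coordinates of $\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}-I$ in an orthonormal basis of $\tilde{\mathcal L}$. By (G1), it suffices to compare the vectors $\tilde\Sigma^{-1/2}X_i$ with Gaussian observations of $h$ of precision $(1\pm C\epsilon)n/2$.

Consider a stacked batch $X$ of $n'$ such vectors, where $\epsilon n\lesssim n'\le n$. From now on, $A_j$ denotes the stacked basis and $v$ its index. By (2),
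$$X\sim\mathcal N(0,I+H),\qquad H=A(\theta),\qquad\theta=\sqrt{n'}\,h,\qquad\|H\|_\infty\le\eta,\qquad v\le\eta^2.\tag{6}$$
Let $\mathbb T=\{0,\Delta,\dots,1-\Delta\}$.

**Step 2: proof of (i).** Take $n'=n$. We hold an observation of $\theta$ with precision $(1+C\epsilon)/2$, and we must produce $X$.

Put $c=1/((1-2\epsilon)(1-\Delta))$ and consider the chain
$$U_0=0,\qquad U_{t+\Delta}=U_t+\sqrt\Delta\,\big(c\sqrt\Delta\,D(U_t)\theta+\xi\big),\qquad t\in\mathbb T.$$
Since $D(U_t)\theta=HU_t$, we have $U_t\sim\mathcal N(0,\psi_t(H))$, where
$$\psi_t(z)=\Delta\sum_{0\le i<t/\Delta}(1+c\Delta z)^{2i}.$$
For complex $|z|\le1$ and $t>0$, we have $|\psi_t(z)/t-1|\le C|z|$. Lemma 4.5 thus gives $\|D(U_t)\|_\infty^2\le(1+\epsilon)t$ for all $t\in\mathbb T$, outside a negligible event.

As long as this bound holds, (G1) simulates step $t$ exactly from a fresh observation of $\theta$ with precision $(1+\epsilon)c^2t\Delta$. These precisions sum to at most $(1+\epsilon)c^2/2$. We therefore obtain $U_1$ with negligible error.

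The covariance of $U_1$ is correct only to first order in $H$. To repair it, define $g$ by $g(0)=1$ and
$$1+z=(1-2\epsilon)\psi_1(z)+\epsilon\,g(z)^2+\epsilon .\tag{7}$$
Since $\psi_1(0)=1$ and $\psi_1'(0)=c(1-\Delta)$, we have $|g(z)^2-1|\le C|z|^2/\epsilon$. Cauchy's estimates on a disc of radius $\sqrt\epsilon/C$ give
$$g(z)=1+\sum_{k\ge2}g_kz^k,\qquad|g_k|\le(C/\sqrt\epsilon)^k .$$

Spend a further precision $\epsilon$ on $J_*$ copies of $\theta+\tau\xi$, with $\tau^2=J_*/\epsilon$. Draw a standard Gaussian vector $x$. By Lemma 4.5 and (2), outside a negligible event,
$$\tau^k[g_kP_k^x]_\theta\lesssim\epsilon^{-k}\eta^{k-1}\le N^{-\gamma/15},\qquad2\le k\le K.$$
Lemma 4.3 with $\kappa=0$ then lets us produce $x+\sum_{k=2}^Kg_kH^kx+\xi$ with negligible error.

The omitted terms of the series have expected norm at most $C\sqrt N(C\eta/\sqrt\epsilon)^K$, which is negligible. So we have simulated $g(H)x+\xi$, independently of $U_1$. By (7),
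$$\sqrt{1-2\epsilon}\;U_1+\sqrt\epsilon\,\big(g(H)x+\xi\big)\sim\mathcal N(0,I+H).$$
This proves (i).

**Step 3: an estimator with Gaussian noise and polynomial bias.** Let $X$ be a batch as in (6). Put $X_t=tX+\beta_t$, where $\beta$ is an independent standard Brownian bridge. Then $\mathrm{Cov}(X_s,X_t)=(s\wedge t)I+stH$. Gaussian conditioning shows that, given the past,
$$X_{t+\Delta}-X_t\sim\mathcal N\big(\Delta H_tX_t,\ \Delta(I+\Delta H_t)\big),\qquad H_t=H(I+tH)^{-1}.$$

Compare this with the chain
$$X_{t+\Delta}-X_t=\Delta\sum_{k=1}^K(-t)^{k-1}H^kX_t+\sqrt\Delta\,\zeta_t,\tag{8}$$
where the $\zeta_t$ are independent standard Gaussian vectors. By the chain rule, the divergence of the true chain from (8) is at most $CN(\Delta+\eta^{2K})$. By Pinsker's inequality, we may assume (8) at negligible cost.

For $t\in\mathbb T\setminus\{0\}$, put $\Gamma_t=D(X_t)^TD(X_t)/t$. Under the true chain, $X_t/\sqrt t\sim\mathcal N(0,I+tH)$. Lemma 4.5 therefore gives, for all such $t$ and outside a negligible event,
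$$\Gamma_t\succeq(1-\epsilon)I,\qquad[Q_k^{X_t}]_\theta\lesssim\eta^{k-1}\quad(2\le k\le K).\tag{9}$$
Read $\Gamma_t^{-1}$ as 0 if $t=0$ or if the first inequality fails. With $\bar t=\sum_{t\in\mathbb T}t\Delta=(1-\Delta)/2$, define
$$F_t=\frac{\sqrt\Delta}{\bar t}\,\Gamma_t^{-1}D(X_t)^T,\qquad\Omega=\sum_tF_tF_t^T\preceq\frac{I}{\bar t(1-\epsilon)}\preceq(2+4\epsilon)I .$$
Our statistic is
$$Z=\sum_tF_t\,\frac{X_{t+\Delta}-X_t}{\sqrt\Delta}+\big((2+4\epsilon)I-\Omega\big)^{1/2}\xi .$$

On the event (9), substituting (8) gives
$$Z=\theta+\sum_{k=2}^KT_k(\theta)+\sqrt{2+4\epsilon}\;\xi_0 .\tag{10}$$
Here the forms
$$T_k(z_0,\dots,z_k)=\frac\Delta{\bar t}\sum_t(-t)^{k-1}Q_k^{X_t}(\Gamma_t^{-1}z_0,z_1,\dots,z_k)$$
are observable, and
$$\sqrt{2+4\epsilon}\;\xi_0=\sum_tF_t\zeta_t+\big((2+4\epsilon)I-\Omega\big)^{1/2}\xi .$$
In a pattern, slot 0 is either free or Gaussian. By (G1), the matrix $\Gamma_t^{-1}$ thus costs at most a factor 2, and $[T_k]_\theta\lesssim\eta^{k-1}$.

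The vector $\xi_0$ is exactly standard Gaussian. Indeed, for each $z$, the partial products of
$$\exp\big(i\,z^TF_t\zeta_t+|F_t^Tz|^2/2\big)$$
form a bounded martingale with mean one. Integrating first over $\xi$ shows that $\sqrt{2+4\epsilon}\,\xi_0$ has characteristic function $e^{-(2+4\epsilon)|z|^2/2}$. We do not need $\xi_0$ to be independent of the $T_k$.

**Step 4: removing the bias.** Suppose we have $J_*$ independent copies of $\theta+\tau W$, independent of the batch $X$. Assume that $W$ is $\kappa$-normal and that $1\le\tau\lesssim\epsilon^{-1/2}$.

Condition on everything drawn in Step 3. On the event (9), the inequalities (2) give
$$\tau^k[T_k/\sqrt\epsilon]_\theta\lesssim\eta\,\epsilon^{-3/2}\le N^{-\gamma/15}.$$
Lemma 4.3 produces $\sum_kT_k(\theta)+\sqrt\epsilon\,W'$, where $W'$ is conditionally $N^{-\gamma/10}\kappa$-normal. Subtract this from (10), and apply Lemma 4.1(a) to the pair $(\xi_0,W')$. We obtain
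$$\theta+\sqrt{2+5\epsilon}\;W'',\qquad\text{where }W''\text{ is }N^{-\gamma/10}\kappa\text{-normal.}\tag{11}$$
The output has the same form as the input, with a smaller divergence.

**Step 5: iteration and proof of (ii).** Put
$$R=\lceil10(2u+4)/\gamma\rceil,\qquad n_0=\lfloor\epsilon n/(J_*+1)^R\rfloor .$$
For a suitable $C_0$, the assumption of (ii) ensures that $n_0\ge1$. Hence $\epsilon n\lesssim n_0$.

An *estimator of level 0* uses one batch $X$ of size $n_0$ and equals
$$(X^TA_jX-\mathrm{Tr}A_j)_{j\le d}+\sqrt{2+5\epsilon}\;\xi=\theta+\sqrt{2+5\epsilon}\;W.$$
Here $W$ is tame by Lemma 4.4. Each $X^TA_jX-\mathrm{Tr}A_j$ has mean $\theta_j$ and variance at most 8. Convexity of the divergence gives $\mathrm{KL}(W)\le2d\le2N$.

An *estimator of level $i+1$* applies Steps 3 and 4 to a fresh batch, using $J_*$ independent estimators of level $i$. All batches have size $n_0$, except the single batch at level $R$.

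At most $(J_*+1)^R$ small batches are used. The last batch can therefore have size $n_1\ge(1-3\epsilon)n$. For the last step we multiply the estimators of level $R-1$ by $\sqrt{n_1/n_0}\lesssim\epsilon^{-1/2}$, as Step 4 allows.

By (11), the final noise is $2N^{-2u-3}$-normal. By Pinsker's inequality, it is at negligible distance from $\mathcal N(0,I)$. Dividing by $\sqrt{n_1}$ gives a Gaussian observation of $h$ with precision $n_1/(2+5\epsilon)$. This proves (ii).

All the forms have bounded degree, each chain has $1/\Delta$ steps, and the recursions make $\lesssim1$ calls. The number of operations is therefore polynomial in $N$. ∎

### 4.3 Proof of Theorem 2.2

It suffices to treat $n=1$. We show that one vector $X$ measures the parameter in a data-dependent direction more precisely than $\mathcal G_\nu$ can in any direction.

Write $v=v(\mathcal L)$, $R=C_1\log(3p)$ and $\alpha=1/R$, where $C_1$ is a large absolute constant. Let $\theta\sim\mathcal N(0,a^2I_d)$ with $a^2=\alpha/v$. Put $H=A(\theta)$ and $\mathcal A=\{\|H\|_\infty\le1/2\}$. By (G3), $\mathbb P(\mathcal A^c)\le2pe^{-R/8}$.

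Choose a unit vector $z$ with $\sum_j|A_jz|^2=v$, and set
$$w(x)=v^{-1/2}(z^TA_jx)_{j\le d},\qquad e(\theta,x)=\frac{\langle w(x),\theta\rangle}a-\sqrt\alpha\,z^Tx .$$
Consider the loss
$$\ell(\theta,x)=\mathbf 1_{\{|w(x)|^2\le R\}}\Big(\min\{e(\theta,x)^2,R^2\}-\frac{|w(x)|^2}{1+\alpha/2}\Big)\in[-R,R^2].$$

First let $x$ be generated from $\mathcal G_\nu$ by any kernel. Given the data and $x$, the vector $\theta$ is Gaussian with covariance $a^2(1+a^2\nu/2)^{-1}I$. Since $\nu\le v$, the variable $e(\theta,x)$ is conditionally normal with variance at least $|w(x)|^2/(1+\alpha/2)$. Its truncated second moment is smallest when its mean is zero. Hence the conditional mean of $\ell$ is at least
$$-R\,\mathbb E\big[\xi_1^2\mathbf 1_{\{\xi_1^2>R\}}\big]\ge-C/R^2 .$$
It follows that
$$\mathbb E[\ell\,\mathbf 1_{\mathcal A}]\ge-C/R^2-R^2\,\mathbb P(\mathcal A^c).\tag{12}$$

Next let $X\sim\mathcal N(0,I+H)$ on $\mathcal A$. Then $e(\theta,X)=(Hz/\sqrt\alpha-\sqrt\alpha z)^TX$. The part of $\mathbb E[e^2\mid H]$ that is even in $H$ equals $(1/\alpha-2)|Hz|^2+\alpha$. The event $\mathcal A$ is symmetric and $\mathbb E|Hz|^2=\alpha$, so
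$$\mathbb E[e^2\mathbf 1_{\mathcal A}]\le1-\alpha .$$
By the same symmetry, $\mathbb E[|w(X)|^2\mathbf 1_{\mathcal A}]=\mathbb P(\mathcal A)$. Also $\mathbb E[|w(X)|^6\mid H]\le C$ on $\mathcal A$. Therefore
$$\mathbb E[\ell\,\mathbf 1_{\mathcal A}]\le-\alpha/2+\mathbb P(\mathcal A^c)+C/R^2.\tag{13}$$

For $C_1$ large, the bounds (12) and (13) differ by at least $1/(4R)$. The range of $\ell$ has length at most $2R^2$, so $\delta(\mathcal G_\nu,\mathcal E_1)\ge1/(8R^3)$. ∎

### 4.4 Proof of Theorem 3.1

Let $A_j$ have entries $(2(p-j))^{-1/2}$ on the two diagonals at lag $j$, and zeros elsewhere. Then
$$v(\mathcal L)\le\sum_{j\le S}\frac2{p-j}\le\frac{4S(1+\log p)}p .$$
For large $N$, the main condition of Theorem 2.1 thus holds with $\gamma/2$. This gives (i). It also gives (ii) when $n\ge N^{\gamma/4}$.

If $n<N^{\gamma/4}$, then $p/S\ge N^{3\gamma/4}$. Cut each trajectory into $k=\lceil N^{\gamma/4}\rceil$ blocks of length $p'=\lfloor p/k\rfloor-S$, separated by gaps of length $S$. The $n'=nk$ blocks are independent and identically distributed. Their covariance is a principal submatrix of $\Sigma$, so its spectrum lies in $[m,M]$. For $j\le S$,
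$$n'(p'-j)\ge n\big(p-k(2S+1)\big)\ge(1-6N^{-\gamma/2})\,np .$$
Apply Theorem 2.1(ii) to the blocks, with $\gamma/2$, $u+1$ and $\varepsilon/2$. Then add independent noise to each coordinate to reach the required variances. ∎

### 4.5 Proof of Corollary 3.2

We use the known thresholds for the model $y_j=\theta_j+\xi_j$, $j\le S$, with $s=S^{1-\beta+o(1)}$ non-zero means of modulus at least $\sqrt{2r\log S}$. They are the three values $r^*$ of the statement; see [11, 16] for testing and [8] for selection. The lower bounds hold under the uniform prior on vectors with $s$ entries equal to $\pm\sqrt{2r\log S}$.

Apply Theorem 3.1 with $m=1-1/L$, $M=1+1/L$ and $u=2$. All the losses are bounded by $N$. Hence (1) holds with sample sizes $(1+o(1))n$ and additive error $o(1)$.

For the upper bounds, add noise until every coordinate has the variance of lag $S$. Then use the procedures for the Gaussian model.

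For the lower bounds, place $s$ entries $\pm\sigma$ uniformly at random among the last $S'=\lceil S/\log S\rceil$ lags. On these lags $p-j=(1+o(1))(p-S)$, and $\log S'\sim\log S$. The Gaussian lower bounds therefore apply to this prior. Since $s\sigma^2\le4rLN^{-\gamma}$, (G3) gives
$$\mathbb P\big(\|\Sigma-I_p\|_\infty>1/L\big)\le2p\exp\big(-1/(8L^2s\sigma^2)\big)\le N^{-2}.$$
Conditioning the prior on $\mathcal F_w$ thus changes each Bayes risk by $o(1)$, and (1) concludes. ∎
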